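# Threshold Saturation of MAP Estimators under Replica Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MAP estimator recovers an i.i.d. vector $\boldsymbol x$ from $\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol z$ by minimizing a penalized least squares cost, which is in general non-convex. We prove that spatial coupling lets message passing match this estimator, whether or not replica symmetry is broken. The matrix and the noise are Gaussian, the source is bounded with known law, the alphabet is bounded, and the penalty is any non-negative separable function. On a sufficiently wide and long coupled chain, an algorithm that sees only $(\mathbf A,\boldsymbol y)$ attains the limiting global minimum of the uncoupled problem up to any $\varepsilon>0$. Its number of matrix-vector products does not grow with the block size. Its output follows a positive-temperature version of the RSB decoupled system of Bereyhi, Müller and Schulz-Baldes, with the interference terms generated by a decoding wave. For finite alphabets and almost every source gain, noise level and ridge coefficient, it also reproduces the input-output law of the exact uncoupled MAP estimator up to $\varepsilon$.

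## I. Introduction

Let an i.i.d. source $\boldsymbol x\in\mathbb R^n$ be observed through a random matrix in Gaussian noise,
$$\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol z. \tag{1}$$
The postulated Maximum-A-Posteriori (MAP) estimate $\hat{\boldsymbol x}$ minimizes
$$\mathcal E(\boldsymbol v)=\frac1n\Big[\frac1{2\lambda}\|\boldsymbol y-\mathbf A\boldsymbol v\|^2+\sum_{j=1}^n u(v_j)\Big] \tag{2}$$
over $\mathbb X^n$. Examples include jointly optimal multiuser detection and best subset selection with bounded coefficients.

Following Tanaka [2], replica calculations described the law of $(x_j,\hat x_j)$ by a scalar Gaussian channel, first for posterior means [3] and then for MAP estimators [4]. Replica Symmetric (RS) predictions have since been proved for Bayesian estimation [5], [6] and for some non-convex costs [7]. Bereyhi, Müller and Schulz-Baldes [1] predicted that Replica Symmetry Breaking (RSB) adds correlated interference terms to the scalar channel, one per breaking step.

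That prediction concerns exhaustive search, and leaves open whether a receiver of low complexity can behave in the same way. Approximate Message Passing (AMP) can be tracked for non-convex penalties [8], but its fixed points need not be global minimizers. Incremental AMP reaches spin glass ground states when there is no overlap gap [9], [10], and Montanari and Zhou [11] extended it to learning problems with an unknown signal. Two obstacles remain. Overlap gaps can defeat stable algorithms [12], and the global minimizer can contain more information about $\boldsymbol x$ than AMP extracts.

In Bayesian estimation, spatial coupling removes the second obstacle: message passing on a band matrix attains the optimal error of the uncoupled system [13]–[16]. This *threshold saturation* has been established for problems that are replica symmetric. For glassy problems, cavity computations and experiments suggest a similar effect [17], [18]. We know of no such theorem for MAP estimation under RSB.

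In this paper we prove one for Gaussian matrices and bounded sources and alphabets. It allows

1. any non-negative separable utility function $u$,
2. any load and noise level, and
3. any number of breaking steps, finite or infinite.

The proof has two main ideas. First, stationarity in the breaking parameters is an equal-area rule, and this is the condition for a wave to cross the chain. The same rule fixes the Onsager terms accumulated by the wave, and hence the whole residual vector. Second, the wave must start from an estimate of $\boldsymbol x$ of prescribed accuracy. By resampling $\boldsymbol x$ from its posterior, we show that this accuracy is asymptotically no better than the Bayes error, so that the receiver can supply it.

Several tools are borrowed. The martingale iterates and the two-stage design come from [9]–[11], the potential argument from [16], and the area argument for the Bayes error from [6]. The lower bound is an interpolation in the style of [19], [20]. It uses convexity in the overlap path, as in [21]. Parisi formulas for related perceptron models appear in [22].

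**Notation:** $\langle\boldsymbol a,\boldsymbol b\rangle$ is the inner product divided by the dimension, and $|\boldsymbol a|^2=\langle\boldsymbol a,\boldsymbol a\rangle$. The *error* of $\boldsymbol v$ is $|\boldsymbol v-\boldsymbol x|^2$. Its *joint law* is $n^{-1}\sum_j\delta_{(x_j,v_j)}$, and laws are compared in the Wasserstein-1 distance. We write $\mathsf E$ for expectation, and "w.h.p." means with probability tending to one as the block size grows.

## II. Problem Formulation

We impose the following constraints on (1) and (2).

(a) The entries of $\boldsymbol x$ are i.i.d. with a law $\mathrm p_x$ of bounded support.

(b) $\boldsymbol z\sim\mathcal N(\boldsymbol 0,\lambda_0\mathbf I)$ with $\lambda_0\ge0$, and $\boldsymbol x,\mathbf A,\boldsymbol z$ are independent.

(c) $\mathbb X\subset\mathbb R$ is bounded and non-empty, $u:\mathbb X\to[0,\infty)$ is arbitrary, and $\lambda>0$.

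(d) For a fixed load $r>0$, the matrix comes from one of three ensembles.

- The *uncoupled* matrix has $\lfloor n/r\rfloor$ rows and i.i.d. $\mathcal N(0,r/n)$ entries.
- The *ring* has $L$ column blocks of size $N$ and $L$ row blocks of size $K=\lfloor N/r\rfloor$. Its entries are independent, with law $\mathcal N(0,r\omega_{ac}/N)$ in block $(a,c)$. Here $\omega_{ac}=1/W$ if $a-c\in\{0,\dots,W-1\}$ modulo $L$, and $\omega_{ac}=0$ otherwise.
- The *chain* is the ring with a set $P$ of $W-1$ consecutive column blocks deleted. This is the usual terminated band matrix.

A *message passing algorithm* uses private randomness, entrywise scalar maps, and a number of matrix-vector products independent of $N$. The scalar maps may depend on all model parameters, including $\mathrm p_x$ and $\lambda_0$, but not on $N$. Counting them at unit cost, the running time is linear in the size of $\mathbf A$.

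## III. General Saturation Principle

We first describe the single user system, for a finite alphabet. Fix an inverse temperature $\beta\ge1$ and a tilt $\kappa\in[-1,1]$. For $T>0$ and a probability measure $\zeta$ on $[0,T]$, put
$$\mu(t)=\beta\zeta([0,t]),\qquad R(t)=\frac1\lambda-\int_t^T\mu,\qquad \psi(t)=\int_0^tR^{-2}. \tag{3}$$
If $R_0:=R(0)>0$, we call $(T,\zeta)$ an *order parameter* of *level* $S=\psi(T)$. With primes denoting derivatives in $h$, let $\Phi$ solve
$$\partial_t\Phi+\tfrac12\big(\Phi''+\mu\,\Phi'^2\big)=0,\qquad \Phi(T,h)=\frac1\beta\log\sum_{v\in\mathbb X}e^{\beta[hv-v^2/(2\lambda)-u(v)]}. \tag{4}$$
For $x\sim\mathrm p_x$ and an independent Brownian motion $B$, set
$$\mathrm dY_t=\mu(t)m_t\,\mathrm dt+\mathrm dB_t,\qquad m_t=\Phi'(t,Y_t),\qquad Y_0=(R_0-\kappa)x. \tag{5}$$
Let $t_0\le t_1$ be the extreme points of $\operatorname{supp}\zeta$, and let $\lambda^{\mathsf s}=1/R(t_1)$. The single user observation is
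$$y=\lambda^{\mathsf s}Y_{t_1}=(1-\kappa\lambda^{\mathsf s})x+\underbrace{\lambda^{\mathsf s}B_{t_0}}_{\text{Gaussian term}}+\underbrace{\lambda^{\mathsf s}\int_{t_0}^{t_1}\big[\mu(t)(m_t-x)\mathrm dt+\mathrm dB_t\big]}_{\text{interference}} .$$
The output $v$ is drawn with probability proportional to $e^{-\beta[(y-v)^2/(2\lambda^{\mathsf s})+u(v)]}$, and $\nu$ denotes the law of $(x,v)$.

If $\zeta$ has $b+1$ atoms, the interference is a sum of $b$ exponentially tilted Gaussian terms. This is the structure predicted in [1], softened by $\beta$ and $\kappa$. We will let $\beta\to\infty$ and $\kappa\to0$.

**Theorem 1.** *Assume (a)–(d). In the uncoupled system, $\inf_{\mathbb X^n}\mathcal E$ converges in probability to a constant $\mathcal E_*$. For every $\varepsilon>0$ there are $W_0$ and a single user law $\nu$, built on a finite subset of $\mathbb X$, with the following properties.*

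*(i) If $W\ge W_0$ and $L\ge W_0W$, a message passing algorithm given only $(\mathbf A,\boldsymbol y)$ from the chain returns a vector $\boldsymbol v$ over $\mathbb X$ with $\mathcal E(\boldsymbol v)\le\mathcal E_*+\varepsilon$ w.h.p. Its joint law tends to $\nu$ in probability.*

*(ii) The uncoupled system has, w.h.p., a vector of cost at most $\mathcal E_*+\varepsilon$ whose joint law tends to $\nu$.*

At a first-order transition, vectors of almost equal cost can have different laws. For generic parameters, the algorithm matches the exact estimator.

**Theorem 2.** *Assume in addition that $\mathbb X$ is finite. Replace $x$ by $\mathsf a x$ and $u(v)$ by $u(v)+\mathsf bv^2$. For Lebesgue almost every $(\mathsf a,\lambda_0,\mathsf b)\in(0,\infty)^3$, the joint law of the uncoupled MAP estimate converges in probability to a law $\nu_*$, and $\nu$ in Theorem 1 can be chosen within $\varepsilon$ of $\nu_*$.*

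For these parameters, message passing on the chain thus reproduces the performance of exhaustive search on the uncoupled system, to any accuracy and for every continuous distortion measure.

As usual in threshold saturation, the benchmark is the uncoupled system. We do not claim that the output minimizes the chain's own cost over all vectors. Proposition 2 gives near-optimality among vectors whose error is evenly spread over the blocks. One could also approach $\mathcal E_*$ with a block-diagonal matrix and exhaustive search in blocks of bounded size. Here the blocks grow without bound and no search is made.

## IV. Derivation of General Saturation Principle

We begin with three reductions. For all the ensembles, $\|\mathbf A\|\le2(1+\sqrt r)$ w.h.p. [23]. The quadratic part of (2) is therefore Lipschitz in $\boldsymbol v$ and $\boldsymbol z$ on bounded sets for the norm $|\cdot|$, uniformly in $L$ and $W$.

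- Cut $\mathbb X$ into finitely many pieces of diameter $\delta$, and keep in each a point where $u$ is within $\delta$ of its infimum. This changes $\inf\mathcal E$ by $O(\delta)$. A one-point alphabet is trivial, so we assume $2\le|\mathbb X|<\infty$.
- The receiver may add a little noise, so we assume $\lambda_0>0$.
- A receiver for the chain can draw the missing columns and symbols, and add their contribution to $\boldsymbol y$. It then faces the ring with known *pilots* $\boldsymbol x_P$. Discarding these blocks from the output changes the cost by $O(\sqrt{W/L})$. We therefore work on the ring.

Unless stated otherwise, the noise variance below is a parameter $\sigma^2$ in a compact neighbourhood of $\lambda_0$ in $(0,\infty)$. The tilted cost is $\mathcal E_\kappa(\boldsymbol v)=\mathcal E(\boldsymbol v)+\kappa\langle\boldsymbol x,\boldsymbol v\rangle$. Constants $C$ do not depend on $\beta,\kappa,\sigma,L,W,N$, whereas $C_\beta$ may depend on $\beta$. Each proposition is stated after its proof.

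**Choice of the Order Parameter:** Define
$$\mathcal P(T,\zeta)=\frac1{2r}\Big[\int_0^T\Big(\frac1R-\lambda\Big)\mathrm dt+R_0(\sigma^2+r\mathsf Ex^2)\Big]-\mathsf E\,\Phi(0,Y_0). \tag{6}$$
Let $\mathcal V(S)$ be its supremum over order parameters of level $S$, and let $\mathcal V_*=\inf_{S>0}\mathcal V(S)$. Put $g=\psi^{-1}$, $\ell=1/(R\circ g)$ and
$$\varphi(t)=\sigma^2+r\mathsf E(m_t-x)^2,\qquad\bar\varphi=\sigma^2+r\mathsf E(v-x)^2,\qquad\chi(t)=\mathsf E\,\Phi''(t,Y_t).$$

We use the standard theory of (4) from [24], which applies because the terminal condition has bounded derivatives. The $h$-derivatives of $\Phi$ are bounded and depend continuously on the parameters. First variations are given by the Feynman–Kac formula along $Y$. Moreover, $\mathrm dm_t=\Phi''\mathrm dB_t$, $\mathrm d\Phi''=-\mu\Phi''^2\mathrm dt+\Phi'''\mathrm dB_t$, and
$$\Phi(0,h)=\max_{\gamma}\mathsf E\Big[\Phi\Big(T,h+\int_0^T\mu\gamma\,\mathrm dt+B_T\Big)-\frac12\int_0^T\mu\gamma^2\mathrm dt\Big] \tag{7}$$
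over bounded adapted controls $\gamma$.

For $t\ge t_1$, $\Phi(t,\cdot)$ is the terminal condition with $1/\lambda$ replaced by $R(t)$. Its Gibbs weights $\pi_t(v)$ at $h=Y_t$ satisfy $\mathrm d\pi_t=\beta\pi_t\,(v-m_t)\mathrm dB_t$, so $v$ may equally be drawn from $\pi_T$. It follows that $\Phi''>0$, that $\varphi$ is strictly increasing, and that $r\chi(T)=\beta(\bar\varphi-\varphi(T))>0$. Integrating $r\,\mathrm d\chi=-\mu\,\mathrm d\varphi$ and $\ell'=-\mu\circ g$ gives
$$\begin{aligned}r\chi(t)&=\beta\int\big(\bar\varphi-\max\{\varphi(t),\varphi(t')\}\big)\zeta(\mathrm dt'),\\ \ell(s)-\lambda&=\beta\int\big(S-\max\{s,\psi(t')\}\big)\zeta(\mathrm dt').\end{aligned} \tag{8}$$

Differentiating (6), we find the rate of change of $2r\mathcal P$ under three variations.

- (V1) Changing $\mu$ by $\delta\mu$ gives $\int_0^T(\psi-\varphi)\,\delta\mu\,\mathrm dt$.
- (V2) Increasing $T$ at fixed $\zeta$ gives $\beta(S-\bar\varphi)$.
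- (V3) Translating $\zeta$ and $T$ to the right gives $1/R_0-\lambda-r\chi(0)$. This variation can be reversed if $t_0>0$.

The level increases with $\mu$, and under (V2) and (V3).

*The maximizer at each level is unique.* Order parameters of level $S$ correspond to concave functions $\ell$ on $[0,S]$ with slopes in $[-\beta,0]$ and $\ell(S)=\lambda$. These form a compact set. Their reciprocals $\tilde R=1/\ell$ form a convex set, since weighted harmonic means preserve concavity and the lower bound on the slope reads $\tilde R'(S-)\le\beta/\lambda^2$.

In the time $s=\psi(t)$, the expression inside (7) at $h=Y_0$ becomes
$$\Phi\Big(T,(\tilde R(0)-\kappa)x+\int\gamma\,\mathrm d\tilde R+\int\tilde R\,\mathrm dB\Big)-\frac12\int\gamma^2\,\mathrm d\tilde R .$$
This is convex in $\tilde R$, because $\Phi(T,\cdot)$ is a fixed convex function. The integral in (6) equals $\int_0^S(\tilde R-\lambda\tilde R^2)\mathrm ds$. Thus $\mathcal P$ is strictly concave in $\tilde R$.

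*The function $\mathcal V$ is differentiable.* Dilate $T$ and $\zeta$ by a common factor. Along this flow $\mathcal P$ and $S$ have derivatives $\dot{\mathcal P}$ and $\dot S\ge S$ that are continuous in the order parameter. So $\mathcal V$ is continuous, and by uniqueness the maximizer is continuous in $S$. Flowing each of the maximizers at $S$ and $S'$ to the other level bounds $\mathcal V(S')-\mathcal V(S)$ from both sides, and gives $\mathcal V'=\dot{\mathcal P}/\dot S$. At a maximizer, every admissible variation therefore satisfies
$$\delta\mathcal P\le\mathcal V'(S)\,\delta S. \tag{9}$$

*The infimum is attained.* If $S\ge\sigma^2+r\sup(v-x)^2$, then (V2) and (9) give $\mathcal V'(S)\ge0$. Suppose that $S\le\sigma^2$ and $\mathcal V'(S)\ge0$. Then (V1) with $\delta\mu=-\mu$ forces $\mu=0$ on $[0,T)$, and reversing (V3) contradicts (9). Hence $\mathcal V$ has a minimizer $S\in(\sigma^2,C]$, where $\mathcal V'(S)=0$. Fix the corresponding order parameter, and write $s_i=\psi(t_i)$.

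Moving $\zeta$ towards point masses in (V1) shows that
$$\operatorname{supp}\zeta\subseteq\arg\min\mathcal A,\qquad\mathcal A(t)=\int_t^T(\varphi-\psi). \tag{10}$$
Since $\mathcal A'(0)<0$, we have $t_0>0$, and (V3) gives $1/R_0=\lambda+r\chi(0)$. At interior points of the support, $\varphi=\psi$. By (8),
$$\bar\varphi-S=\int(\varphi-\psi)\,\mathrm d\zeta=\zeta(\{T\})\,(\varphi(T)-S).$$
If $T$ were in the support, (10) would give $\varphi(T)\ge S$, and this identity would contradict $\bar\varphi>\varphi(T)$. So $t_1<T$ and $\bar\varphi=S$. Now $\mathcal A''(t_0)\ge0$ and (8) give
$$rR_0^2\,\mathsf E\,\Phi''(t_0,Y_{t_0})^2\le1,\qquad\lambda+r\chi=\ell\circ\varphi. \tag{11}$$
On each gap of the support, $\mu$ is constant and $\varphi-\psi$ integrates to zero. Both $\varphi$ and $\psi$ map the gap onto one interval, on which $\ell$ is affine. Therefore
$$\int_{t_0}^{t_1}\mu\,(\varphi-\psi)=0,\qquad\int_{t_0}^{t_1}r\chi=\int_{t_0}^{t_1}\Big(\frac1R-\lambda\Big). \tag{12}$$

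It remains to evaluate $\mathcal V_*$. Let $\mathrm{Ent}\le\log|\mathbb X|$ be the mean entropy of $\pi_{t_1}$. Itô's formula and the Gibbs identity give
$$\begin{aligned}\mathsf E\Phi(0,Y_0)+\tfrac12\int_0^{t_1}\mu\,\mathsf Em_t^2&=\mathsf E\Big[m_{t_1}Y_{t_1}-\frac{v^2}{2\lambda^{\mathsf s}}-u(v)\Big]+\frac{\mathrm{Ent}}\beta,\\ \mathsf E\,m_{t_1}Y_{t_1}&=(R_0-\kappa)\mathsf Exv+\int_0^{t_1}(\mu\,\mathsf Em_t^2+\chi).\end{aligned}$$
Substitute these into (6), and use (12) together with $\int_0^{t_1}\mu\psi=s_1/\lambda^{\mathsf s}-\int_0^{t_1}1/R$. The result is
$$\mathcal V_*=\mathsf E[u(v)+\kappa xv]-\frac{\mathrm{Ent}}\beta+\frac1{2r}\Big[\lambda t_1+\frac{S-s_1}{\lambda^{\mathsf s}}+\int_{t_1}^T\Big(\frac1R-\lambda\Big)\Big].$$
The last two terms in the bracket are non-negative.

On $[t_1,T]$ the mean entropy of $\pi_t$ decreases at rate $\beta^2(S-\varphi)/(2r)$. Since $\mathcal A(t_1)\le0$,
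$$\log\frac{\lambda^{\mathsf s}}\lambda-1+\frac\lambda{\lambda^{\mathsf s}}=\beta^2\int_{t_1}^T(S-\psi)\le\beta^2\int_{t_1}^T(S-\varphi)\le2r\log|\mathbb X|.$$
Thus $\lambda^{\mathsf s}\le C$ and $S-s_1=(\lambda^{\mathsf s}-\lambda)/\beta\le C/\beta$. We have proved the following.

**Proposition 1.** *There is an order parameter with $\mathcal P=\mathcal V_*$ and $0<t_0\le t_1<T$ that satisfies (10)–(12). For it, $S=\bar\varphi\le C$, $S-s_1\le C/\beta$, and*
$$\mathcal E_\nu+\kappa\,\mathsf Exv\le\mathcal V_*+\frac C\beta,\qquad\text{where }\ \mathcal E_\nu:=\mathsf Eu(v)+\frac{\lambda^2t_1+S-s_1}{2\lambda r}. \tag{13}$$

**Lower Bounds:** Condition on a source sequence whose empirical law tends to $\mathrm p_x$. The *level* of a vector, or of one of its blocks, is $\sigma^2$ plus $r$ times its error. The *unevenness* $\eta(\boldsymbol v)$ is the mean absolute deviation of the block levels from their average. A *cell* is a set, determined by $\boldsymbol x$, on which every block level varies by $o(1)$. We can split $\mathbb X^n$ into $O(\log^Ln)$ cells.

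For a cell, let $F=-(\beta n)^{-1}\log\sum_{\boldsymbol v}e^{-\beta n\mathcal E_\kappa(\boldsymbol v)}$. Then $F\le\min\mathcal E_\kappa\le F+C/\beta$. By Jensen's inequality, adding a row changes $nF$ by an amount with bounded second moment. The Efron–Stein inequality gives $\operatorname{Var}F=O(1/n)$, so $F$ concentrates on all cells of the partition simultaneously.

The residual in a fresh row of block $a$ is a centered Gaussian process $\xi(\boldsymbol v)$ with covariance
$$Q_a(\boldsymbol v,\boldsymbol v')=\sigma^2+r\sum_c\omega_{ac}\langle\boldsymbol v_c-\boldsymbol x_c,\boldsymbol v'_c-\boldsymbol x_c\rangle .$$
For an uncoupled row the covariance is $\bar Q=L^{-1}\sum_aQ_a$.

In both interpolations below, we add the perturbation of [25, Sec. 3.2] for each of these kernels, normalized to unit diagonal. We give it strength $n^{3/8}$ and average over its parameters. It changes $\mathsf EF$ by $o(1)$. The log-partition functions still have variance $O(n)$, by the bound above, Gaussian concentration and [25, Sec. 3.4]. Each kernel then satisfies the Ghirlanda–Guerra identities asymptotically [25, Thm. 3.2]. Consequently every limiting overlap array is non-negative, is determined by the law of one overlap, and is a limit of Ruelle cascades [25, Ch. 2].

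The moments of the Gibbs average of $e^{-\beta\xi^2/(2\lambda)}$ are continuous functionals of this array, and its logarithm is uniformly integrable. The cost of a fresh row can thus be computed on cascades, where it is given by the Parisi equation with terminal condition $-h^2/(2\lambda)$. Suppose that the kernel has diagonal $S+o(1)$ and overlap quantile function $q$, clipped to $[0,S]$. The solution is $-h^2/(2\ell_q(s))-\frac12\int_s^S1/\ell_q$, so the row increases $n\mathsf EF$ by $\mathcal C(S,q)+o(1)$, where
$$\mathcal C(S,q)=\frac12\int_0^S\frac{\mathrm ds}{\ell_q(s)},\qquad\ell_q(s)=\lambda+\beta\int_0^1\big(S-\max\{s,q\}\big).$$
Passing to subsequences shows that the error term is uniform over cells and interpolation times.

The functional $\mathcal C$ is $C_\beta$-Lipschitz in $(S,q)\in\mathbb R\times L^1$. Put $p=\int_0^q\ell_q^{-2}\mathrm ds$. Along a segment of step functions with direction $\dot q$, the derivative of $\mathcal C$ is $\frac\beta2\int_0^1p\dot q$. Its second derivative is
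$$\frac\beta2\int_0^1\frac{\dot q^2}{\ell_q(q)^2}+\beta^2\int_0^S\Big(\int_0^1\dot q\,\mathbf 1_{\{q>s\}}\Big)^2\frac{\mathrm ds}{\ell_q(s)^3}\ge0 .$$
By approximation, all quantile functions $q,q'$ with values in $[0,S]$ satisfy
$$\mathcal C(S,q')\ge\mathcal C(S,q)+\frac\beta2\int_0^1p\,(q'-q). \tag{14}$$

*First interpolation.* Take the uncoupled system with $L=1$ and a cell whose level tends to some $S$. Let $(T,\zeta)$ be any finitely supported order parameter of that level. Let $p$ be the quantile function of $\zeta$ and $q=\psi\circ p$, so that $\ell_q=\ell$.

Attach a Ruelle cascade with independent Gaussian fields $h_j$ on its leaves, whose covariance $p_{12}$ between two sampled leaves has law $\zeta$. This law is preserved under the Gibbs measure [25, Thm. 4.4]. For $\tau\in[0,1]$, use a Poisson$(\tau n/r)$ number of rows and add to $n\mathcal E_\kappa$ the term
$$-\sqrt{1-\tau}\sum_jh_j(v_j-x_j)+(1-\tau)\frac{\|\boldsymbol v-\boldsymbol x\|^2}{2\lambda^{\mathsf s}} .$$
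Let $q_\tau$ be the quantile function of the overlap $\bar Q_{12}$ of two Gibbs samples. Gaussian integration by parts gives
$$2r\,\partial_\tau\mathsf EF=2\mathcal C(S,q_\tau)-\beta\,\mathsf E[p_{12}(\bar Q_{12}-\sigma^2)]+(\beta T-\lambda^{-1})(S-\sigma^2)+o(1).$$
By rearrangement, $\mathsf E\,p_{12}\bar Q_{12}\le\int pq_\tau$. Apply (14) and the identities
$$2\mathcal C(S,q)=\int_0^T\frac{\mathrm dt}R,\qquad\beta\Big(TS-\int pq\Big)=\int_0^T\mu\,\mathrm d(t\psi)=\frac S\lambda-\lambda T .$$
They show that $2r\,\partial_\tau\mathsf EF\ge\int_0^T(1/R-\lambda)+\sigma^2R_0-o(1)$.

At $\tau=0$, drop the restriction to the cell, so that the coordinates separate. The function $\Phi(t,h+(R(t)-\kappa)x)-hx-R(t)x^2/2$ solves the equation in (4) and has the one-coordinate terminal value at $t_1$. So $\mathsf EF\ge R_0\mathsf Ex^2/2-\mathsf E\Phi(0,Y_0)-o(1)$ at $\tau=0$. Integrating gives $\mathsf EF\ge\mathcal P(T,\zeta)-o(1)$ at $\tau=1$. Replacing the Poisson number of rows by its mean costs $o(1)$, and general $\zeta$ follows by continuity.

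*Second interpolation.* Take a cell with unevenness $\eta+o(1)$. Use Poisson$((1-\tau)K)$ rows in each ring block and Poisson$(\tau LK)$ uncoupled rows. Let $(S_a,q_a)$ and $(\bar S,\bar q)$ be the diagonals and quantile functions of $Q_a$ and $\bar Q$, and let $\bar p$ correspond to $\bar q$. By (14),
$$r\,\partial_\tau\mathsf EF=\mathcal C(\bar S,\bar q)-\frac1L\sum_a\mathcal C(S_a,q_a)+o(1)\le\frac\beta{2L}\sum_a\int\bar p\,(\bar q-q_a)+C_\beta\eta+o(1).$$
The last sum is at most $o(1)$ by rearrangement, because $\bar Q$ is the average of the $Q_a$ and $\bar p$ is an increasing function of $\bar q$. Thus $\mathsf EF_{\rm uncoupled}\le\mathsf EF_{\rm ring}+C_\beta\eta+o(1)$. Combining the two interpolations with concentration, we obtain the following.

**Proposition 2.** *The following hold w.h.p., up to $o(1)$ as $N\to\infty$.*

*(i) In the uncoupled system, $\min\mathcal E_\kappa\ge\mathcal V_*$. For any order parameter, vectors whose level tends to its level have $\mathcal E_\kappa\ge\mathcal P(T,\zeta)$. This remains true if a Lipschitz function of $(x,v)$ is added to $u$ in both (2) and (4).*

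*(ii) On the ring, $\mathcal E_\kappa(\boldsymbol v)\ge\mathcal V_*-C_\beta\eta(\boldsymbol v)$ for all $\boldsymbol v$.*

*(iii) On a set determined by $\boldsymbol x$ where $\eta=o(1)$, the uncoupled minimum of $\mathcal E$ is at most the ring minimum.*

For (iii), we took $\kappa=0$ and let $\beta\to\infty$ after $N$.

**Coupled Recursions:** We use state evolution in the form of [26, Thm. 2.10, Rem. 2.12, App. F], applied to the independent blocks of $\mathbf A$. Consider finitely many products with $\mathbf A$ and $\mathbf A^{\mathsf T}$ and polynomially bounded entrywise maps, which may use i.i.d. auxiliary variables. Blockwise empirical averages of polynomially bounded functions then converge to expectations over scalar variables. These variables obey
$$(\mathbf A\boldsymbol f)_a=G_a(f)+r\sum_{c,i}\omega_{ac}\gamma_{ci}\theta_a^i,\qquad(\mathbf A^{\mathsf T}\boldsymbol\theta)_c=H_c(\theta)+\sum_{a,i}\omega_{ac}\gamma'_{ai}f_c^i. \tag{15}$$
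Here $G_a$ and $H_c$ are centered Gaussian families, independent of the source, noise and auxiliary variables, with
$$\mathsf E\,G_a(f)G_a(f')=r\sum_c\omega_{ac}\mathsf Ef_cf'_c,\qquad\mathsf E\,H_c(\theta)H_c(\theta')=\sum_a\omega_{ac}\mathsf E\theta_a\theta'_a .$$
The $f^i$ and $\theta^i$ are the vectors multiplied earlier. The sums $\sum_i\gamma_{ci}H_c(\theta^i)$ and $\sum_i\gamma'_{ai}G_a(f^i)$ are the $L^2$ projections of $f_c$ and $\theta_a$ on the earlier Gaussian variables. The coefficients of these Onsager terms are deterministic, so an algorithm can subtract the terms.

Two stages of the algorithm lead to a recursion
$$t_c^{i+1}=(\mathcal Tt^i)_c:=\sum_a\omega_{ac}\,\tilde g\Big(\sum_{c'}\omega_{ac'}f(t^i_{c'})\Big),\qquad c\notin P. \tag{16}$$
Here $t_c^i=t_+$ on $P$, and $t_c^0=t_-$ elsewhere. The functions $f$ and $\tilde g$ are continuous and non-decreasing, $\tilde g$ takes values in $[t_-,t_+]$, and $\tilde g(f(t_+))=t_+$.

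The iterates increase to a limit $t$. Unroll the ring onto $\mathbb Z$ and pad with $t_+$, so that $t\ge\mathcal Tt$. As $\mathcal T$ is monotone and shift invariant, this inequality also holds for $\check t_c=\min_{c'\le c}t_{c'}$, and then for $\hat t=\mathcal T\check t$. The profile $\hat t$ decreases from $t_+$ to some $t_*\le\min_ct_c$, in steps of at most $(t_+-t_-)/W$. With $f_c=f(\hat t_c)$ and $\bar f_a=\sum_c\omega_{ac}f_c$,
$$\int_{t_*}^{t_+}t\,\mathrm df+O(1/W)\ge\sum_c\hat t_c(f_c-f_{c+1})\ge\sum_a\tilde g(\bar f_a)(\bar f_a-\bar f_{a+1})\ge\int_{t_*}^{t_+}\tilde g\circ f\,\mathrm df .$$
This gives a version of the theorem of [16].

**Proposition 3.** *If $\int_t^{t_+}(\tilde g\circ f-\mathrm{id})\,\mathrm df>0$ for every $t\in[t_-,t_+)$, then $\lim_i\min_ct_c^i\to t_+$ as $W\to\infty$, uniformly in $L$.*

From now on, $o(1)$ also includes terms that can be made arbitrarily small, at fixed $\beta$, by taking $W$, $L/W$ and the numbers of iterations large. The limit $N\to\infty$ is always taken first.

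**The Gaussian Term:** Take the order parameter of Proposition 1, and put $q_0=(s_0-\sigma^2)/r$. Suppose that we have a vector $\boldsymbol m^0$ with error $q_0$ in every block. For the moment, we allow a genie to supply $\boldsymbol x$. Fix $\alpha\in(0,1)$ and a private standard Gaussian vector $\boldsymbol\xi$, and iterate
$$\begin{aligned}\rho^j&=z+G(x-m^j),\\ Y^{j+1}&=(R_0-\kappa)x+R_0\big(\alpha H(\rho^j)+\sqrt{(1-\alpha^2)s_0}\,\xi\big),\\ m^{j+1}&=\Phi'(t_0,Y^{j+1}).\end{aligned} \tag{17}$$
We have $t_0=R_0^2s_0$ and $\varphi(t_0)=s_0$. By induction, $\rho^j$ has variance $s_0$ and $(x,Y^{j+1})$ has the law of $(x,Y_{t_0})$ in every block.

For centered jointly Gaussian $Z,Z'$ of equal variance, the Hermite expansion gives $\mathsf E(f(Z)-f(Z'))^2\le\mathsf Ef'(Z)^2\,\mathsf E(Z-Z')^2$. With (11), this shows that $\max_a\mathsf E(\rho_a^{j+1}-\rho_a^j)^2$ contracts by the factor $\alpha^2$ at each step. By (15) and $rR_0\chi(t_0)=1-\lambda R_0$,
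$$\boldsymbol y-\mathbf A\boldsymbol m^j=\boldsymbol\rho^j-\alpha(1-\lambda R_0)\boldsymbol\rho^{j-1}.$$
Stop at a large $j$, and call the iterates $\boldsymbol m,\boldsymbol Y,\boldsymbol\rho$. Then
$$|\boldsymbol y-\mathbf A\boldsymbol m-\lambda R_0\boldsymbol\rho|\le C(1-\alpha)+o(1). \tag{18}$$

**The Interference Terms:** This stage does not use $\boldsymbol x$, and is skipped if $t_0=t_1$. Each column block continues the diffusion (5) from $\boldsymbol Y$ at its own pace. Each row block runs a Brownian motion $B_a$ from time $s_0$ and forms
$$\theta_a(s)=\int_{s_0}^{s\wedge s_1}\ell^{-1}\mathrm dB_a ,$$
which has variance $g(s\wedge s_1)-t_0$. For a small $\delta>0$, the clocks are
$$s_a^i=\delta+\sum_c\omega_{ac}\varphi(t_c^i),\qquad t_c^{i+1}=\sum_a\omega_{ac}\,g(s_a^i\wedge s_1)\quad(c\notin P), \tag{19}$$
with $t_c^i=t_1$ on $P$ and $t_c^0=t_0$ elsewhere.

To start, the blocks in $P$ run to time $t_1$ and the rows run to time $s_0+\delta$, using private randomness. Let $\Delta m^i$ and $\Delta\theta^i$ be the changes of $m_t$ and $\theta$ as the clocks advance to $t^i$ and $s^i$. For $i=0$ they are measured from $t_0$ and $s_0$. Round $i\ge0$ has two steps.

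1. Row block $a$ advances to $s_a^i$, using $-G_a(\Delta m^i)$ as its Brownian increment.
2. Column block $c\notin P$ advances to $t_c^{i+1}$, using $H_c(\Delta\theta^i)$ as its Brownian increment.

Each new state is drawn from its conditional law given the old state and the increment.

These are valid Brownian increments, by induction. As a martingale increment, $\Delta m^i$ is orthogonal to all earlier column variables. So $G_a(\Delta m^i)$ is uncorrelated with all earlier $G_a$, and is therefore independent of all earlier row variables. The same reasoning applies to $H_c(\Delta\theta^i)$. By (19), the variances equal the clock increments.

*The wave crosses the ring.* For $t\in[t_0,t_1)$ and $t'=g(\varphi(t))$, integration by parts and (10) give
$$\int_t^{t_1}(g\circ\varphi-\mathrm{id})\,\mathrm d\varphi=\mathcal A(t')-\mathcal A(t_1)+\int_t^{t'}\big(\varphi-\varphi(t)\big)\ge0 .$$
Replacing $g$ by $g((\cdot+\delta)\wedge s_1)$ makes the left side strictly positive. By Proposition 3, $t_c^I=t_1-o(1)$ in every block after a suitable number $I$ of rounds.

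*The residual.* Put $\boldsymbol D=\sum_{i\le I}\Delta\boldsymbol m^i$, and let $\bar\chi_c^i$ be the average of $\chi$ over $[t_c^i,t_c^{i+1}]$. Since $\mathrm dm_t=\Phi''\mathrm dB_t$, rule (15) gives
$$(\mathbf A\boldsymbol D)_a=G_a(D)+\sum_{i<I}O_a^i\,\Delta\theta_a^i,\qquad O_a^i=r\sum_{c\notin P}\omega_{ac}\bar\chi_c^i .$$
The coefficients depend on the shape of the wave, which we do not know. An inequality and an identity suffice to determine them.

Let $O_a(s)$ equal $O_a^i$ on the time interval of $\Delta\theta_a^i$, and zero on the rest of $[s_0,s_1]$. The function $\chi$ is non-increasing, and $\ell$ is concave with slopes in $[-\beta,0]$. On the interval of $\Delta\theta_a^i$, (11) therefore gives
$$\lambda+O_a^i\le\sum_c\omega_{ac}\,\ell(\varphi(t_c^i))\le\ell(s_a^i-\delta)\le\ell(s)+\beta\delta .$$
So the defect $d_a=\ell-\lambda-O_a$ lies in $[-\beta\delta,C_\beta]$. On the other hand, (19) gives
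$$\sum_a\int_{s_0}^{s_1}O_a\,\mathrm dg=\sum_{c\notin P}\int_{t_0}^{t_c^I}r\chi\,\mathrm dt .$$
By (12), this means that $L^{-1}\sum_a\int d_a\,\mathrm dg=o(1)$. Hence $L^{-1}\sum_a\int d_a^2\,\mathrm dg\le C_\beta\delta+o(1)$.

Advance the rows once more, to $s_a^I$, and extend $B_a$ independently beyond that time. Then $-G_a(D)=B_a(s_a^I)-B_a(s_0+\delta)$, which differs from $\int\ell\,\mathrm d\theta_a$ by $O(\delta)+o(1)$ in mean square. Since $\delta$ may be chosen arbitrarily small before $W$, the Itô isometry yields
$$-(\mathbf A\boldsymbol D)_a=\int(\lambda+d_a)\,\mathrm d\theta_a+o(1)=\lambda\theta_a(s_1)+o(1) \tag{20}$$
in mean square, averaged over $a$.

*Rounding.* Each entry now runs privately to time $t_1$ and draws $v$ from $\pi_{t_1}$. This last martingale increment has no Onsager term. It adds an independent Gaussian of variance $S-s_1+o(1)$ to the residual. Together with (18) and (20), this proves the following.

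**Proposition 4.** *The output $\boldsymbol v\in\mathbb X^n$ has limiting joint law $\nu$ in every block. The difference $\boldsymbol v-\boldsymbol m$ is asymptotically orthogonal, in every block, to all vectors computed before the wave. Moreover,*
$$|\boldsymbol y-\mathbf A\boldsymbol v-\lambda R_0\boldsymbol\rho-\boldsymbol\xi'|\le C(1-\alpha)+o(1), \tag{21}$$
*where $\xi'$ is centered, independent of the variables computed before the wave, and of variance $\lambda^2(t_1-t_0)+S-s_1$. In particular, $\mathcal E(\boldsymbol v)=\mathcal E_\nu+O(1-\alpha)+o(1)$.*

The *genie-aided* algorithm obtains $\boldsymbol m^0$ by adding Gaussian noise to $\boldsymbol x$, and takes $\alpha$ arbitrarily close to one. It has two consequences.

First, apply Proposition 2(iii) to the vectors whose block laws are within a slowly vanishing distance of $\nu$. The uncoupled system then has a vector of cost at most $\mathcal E_\nu+o(1)$ with limiting law $\nu$. Adding a bounded number of rows and columns removes the restriction that $L$ divides $n$. With Proposition 2(i) and (13), w.h.p.,
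$$\mathcal E_\nu-C(|\kappa|+\beta^{-1})-o(1)\le\min\mathcal E\le\mathcal E_\nu+o(1). \tag{22}$$
These deterministic intervals can be made arbitrarily short, so the limit $\mathcal E_*$ exists.

Second, $R_0$ is bounded below. For $k$ rows and a fixed $\boldsymbol v$, a volume bound gives $\Pr(|\boldsymbol y-\mathbf A\boldsymbol v|^2\le w)\le(ew/\sigma^2)^{k/2}$. A union bound and (21) give $\lambda^2t_1+S-s_1\ge\sigma^2e^{-1}|\mathbb X|^{-2r}$. Since $\ell$ lies above its chord, $t_1\le\int_0^S\ell^{-2}\le SR_0/\lambda$. For all large $\beta$, therefore,
$$R_0\ge1/C,\qquad t_0=R_0^2s_0\ge1/C. \tag{23}$$

**The Bayes Error:** If $x$ is deterministic, the genie is not needed, so assume that it is not. Let $\mathrm I(t)$ and $\mathrm{mmse}(t)=2\mathrm I'(t)$ refer to the scalar Gaussian channel with input $x$ and signal-to-noise ratio $t$ [27]. We also allow a Gaussian side observation of $\boldsymbol x$ with ratio $\varsigma\ge0$. Define
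$$U_\varsigma(t)=2r\mathrm I(t)+r(\varsigma-t)\,\mathrm{mmse}(t)+\log\big(1+r\,\mathrm{mmse}(t)/\sigma^2\big).$$
With $f=-\sigma^2-r\,\mathrm{mmse}$, we have $\mathrm dU_\varsigma=(t-\varsigma+1/f)\,\mathrm df$. Every minimizer thus solves $t=\varsigma-1/f(t)$.

Let $M^-(\sigma^2)\le M^+(\sigma^2)$ be the extreme values of $\mathrm{mmse}$ over the minimizers of $U_0$. Lowering the noise adds to $U_0$ a strictly increasing function of $\mathrm{mmse}$, and no $t$ solves the fixed point equation at two noise levels. Hence
$$M^+(\sigma_1^2)<M^-(\sigma_2^2)\quad\text{for }\sigma_1<\sigma_2. \tag{24}$$
In particular, $M^-=M^+$ for all but countably many $\sigma$.

Coupled Bayesian AMP [15] works as follows. Given an estimate $\tilde{\boldsymbol x}$, form $z+G_a(x-\tilde x)$, divide it by its variance $s_a$, and multiply by $\mathbf A^{\mathsf T}$. By (15), block $c$ obtains a Gaussian observation of $x$ with ratio $\sum_a\omega_{ac}/s_a$. Combine it with the side observation and take the posterior mean.

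Let $t_+$ be the smallest minimizer of $U_\varsigma$, and let the pilots simulate observations of ratio $t_+$. The total ratios dominate (16) with $t_-=\varsigma$ and $\tilde g(f)=\min\{\varsigma-1/f,t_+\}$. The integral in Proposition 3 equals $U_\varsigma(t)-U_\varsigma(t_+)>0$. So every block reaches an error of at most $\mathrm{mmse}(t_+)+o(1)$.

For the converse, reveal any set $P'\supseteq P$ of at most $2W$ blocks. Let $nJ(\varsigma)$ be the mutual information between $\boldsymbol x$ and all observations, given $\mathbf A$ and $\boldsymbol x_{P'}$. Then $J$ is concave, and $2J'=\mathrm{MMSE}(\varsigma)$ is the optimal error. The function $j(\varsigma)=\min_tU_\varsigma(t)/(2r)$ is concave too. It satisfies $2j'(0+)=M^-$, and $2j'=\mathrm{mmse}(t_+)$ almost everywhere. We compare the two functions.

- The algorithm gives $J'\le j'+o(1)$ almost everywhere.
- We have $J(\varsigma)\ge\mathrm I(\varsigma)-o(1)$, while the choice $t=\varsigma$ gives $\limsup_{\varsigma\to\infty}(j-\mathrm I)\le0$.
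- We have $J(0)\le j(0)+o(1)$. To see this, let $t$ minimize $U_0$, and interpolate with Poisson$(\tau K)$ rows per block and side ratio $(1-\tau)t$. The information per symbol starts at no more than $\mathrm I(t)$. If $w$ is the current optimal error, the Gaussian entropy bound and Jensen's inequality bound its derivative by $\frac1{2r}\log(1+rw/\sigma^2)-tw/2$. This is largest at $w=\mathrm{mmse}(t)$.

Integrating the first bound from $0$ and from $\infty$ gives $J\to j$ pointwise. Concavity then yields the following.

**Proposition 5.** *Without side observations, message passing with pilots $P$ produces an estimate $\tilde{\boldsymbol x}^P$ with error at most $M^++o(1)$ in every block. Uniformly in $P'$, $\mathrm{MMSE}(\varsigma)\ge2j'(\varsigma+)-o(1)$, and $2j'(\varsigma+)\to M^-$ as $\varsigma\downarrow0$.*

**Removing the Genie:** Fix $\kappa>0$ and a noise level with $M^-=M^+=:M$. Let $\boldsymbol m$ and $\boldsymbol v$ come from the genie-aided algorithm, with $\tilde{\boldsymbol x}^P$ computed before the wave.

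Consider the posterior of $\boldsymbol x$ given $\mathbf A$, $\boldsymbol y$, $\boldsymbol x_P$ and a side observation of ratio $\varsigma$. Let $\bar{\boldsymbol x}$ be its mean, $\boldsymbol\Sigma$ its covariance, and $\boldsymbol x'$ a fresh sample from it. Then $(\mathbf A,\boldsymbol x',\boldsymbol y)$ has the law of $(\mathbf A,\boldsymbol x,\boldsymbol y)$, and the two triples define the same cost function $\mathcal E$. By Proposition 2(ii), w.h.p.,
$$\mathcal E(\boldsymbol v)+\kappa\langle\boldsymbol x',\boldsymbol v\rangle\ge\mathcal V_*-C_\beta\eta'-o(1), \tag{25}$$
where $\eta'$ is the unevenness of $\boldsymbol v$ relative to $\boldsymbol x'$.

We claim that $\mathsf E\eta'$ can be made arbitrarily small. The limits of $|\boldsymbol v_c|^2$ and $|\boldsymbol x'_c|^2$ do not depend on $c$, so only $\langle\boldsymbol v_c,\boldsymbol x'_c\rangle$ matters. Fix a small $\varsigma_0>0$.

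1. By [27], $\mathsf E\|\boldsymbol\Sigma\|_F^2=-n\,\mathrm{MMSE}'(\varsigma)$. For each $N$ we can thus choose $\varsigma\le\varsigma_0$ with $\mathsf E\|\boldsymbol\Sigma\|_F^2\le Cn/\varsigma_0$. Then $\mathsf E\langle\boldsymbol v_c,\boldsymbol x_c'-\bar{\boldsymbol x}_c\rangle^2\le C\,\mathsf E\|\boldsymbol\Sigma\|_F/N\to0$.
2. By orthogonality, $\mathsf E|\bar{\boldsymbol x}-\tilde{\boldsymbol x}^P|^2$ is the excess error of $\tilde{\boldsymbol x}^P$. By Proposition 5, it is arbitrarily small when $\varsigma_0$ is small and $W$ and $L/W$ are large.
3. By Proposition 4, $\langle\boldsymbol v_c,\tilde{\boldsymbol x}^P_c\rangle$ and $\langle\boldsymbol m_c,\tilde{\boldsymbol x}_c^P\rangle$ have the same deterministic limit $\Gamma_c$.
4. The genie-aided construction of $\boldsymbol m$ is invariant under rotations of the ring. Replacing $P$ by $P+i$ therefore turns $\Gamma_c$ into $\Gamma_{c-i}$. By Proposition 5, both $\tilde{\boldsymbol x}^P$ and $\tilde{\boldsymbol x}^{P+i}$ are within $o(1)$ of the posterior mean given both pilot sets. Hence $L^{-1}\sum_c|\Gamma_c-\Gamma_{c-i}|=o(1)$, uniformly in $i$.

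Averaging over $i$ proves the claim. We absorb the terms that vanish with $\varsigma_0$ into $o(1)$.

Proposition 4 and (13) give $\mathcal E(\boldsymbol v)+\kappa\langle\boldsymbol x,\boldsymbol v\rangle\le\mathcal V_*+C/\beta+o(1)$. Subtracting (25) and taking expectations,
$$\mathsf E\langle\boldsymbol v,\boldsymbol x-\bar{\boldsymbol x}\rangle\le\frac C{\beta\kappa}+o(1).$$
By step 2 and Proposition 4, $\boldsymbol v$ can be replaced by $\boldsymbol m$ on the left. The Cauchy–Schwarz inequality gives
$$\mathsf E\langle\boldsymbol m,\boldsymbol x-\bar{\boldsymbol x}\rangle=\mathsf E|\boldsymbol x-\bar{\boldsymbol x}|^2-\mathsf E\langle\boldsymbol x-\boldsymbol m,\boldsymbol x-\bar{\boldsymbol x}\rangle\ge M-\sqrt{q_0M}-o(1).$$
Neither $M$ nor $q_0$ depends on the ring, so we arrive at a statement about the order parameter alone.

**Proposition 6.** *If $\kappa>0$ and $M^-(\sigma^2)=M^+(\sigma^2)=M$, then $M-\sqrt{q_0M}\le C/(\beta\kappa)$.*

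**Proof of Theorem 1:** Choose such a $\sigma^2$ slightly above $\lambda_0$, and put $\kappa=\beta^{-1/2}$. By Proposition 6 and (24), $q_0>M^+(\lambda_0)$ for all large $\beta$. The receiver proceeds as follows.

1. It runs Bayesian AMP at the true noise level. By Proposition 5, every block error falls below $q_0$. It adds private noise to the estimate to make every block error equal to $q_0$, and to $\boldsymbol y$ to make the noise variance $\sigma^2$.
2. It runs (17) with $\alpha=1-\kappa/R_0$, which lies in $(0,1)$ by (23). By (15), $\boldsymbol\rho^j$ is $\boldsymbol y-\mathbf A\boldsymbol m^j$ plus known Onsager terms. Moreover,
$$(R_0-\kappa)x+\alpha R_0H(\rho^j)=\alpha R_0\big(x+H(\rho^j)\big),$$
and $x+H(\rho^j)$ is computed as $\mathbf A^{\mathsf T}\boldsymbol\rho^j+\boldsymbol m^j$. So no genie is needed.
3. It runs the wave and rounds.

By (23), $1-\alpha=O(\beta^{-1/2})$. Proposition 4 and (22) bound the cost for the original observation by
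$$\mathcal E_*+O\big(\sigma-\sqrt{\lambda_0}\,\big)+O(\beta^{-1/2})+o(1),$$
and the joint law tends to $\nu$. The reductions at the start of this section give (i). Part (ii) was obtained along with (22). ∎

**Proof of Theorem 2:** The limit $\mathcal E_*$ is locally Lipschitz in $(\mathsf a,\sigma,\mathsf b)$, hence differentiable almost everywhere. Fix a point of differentiability. Absorb $\mathsf a$ and $\mathsf b$ into $\mathrm p_x$ and $u$, so that the point is $(1,\sqrt{\lambda_0},0)$.

*The error converges.* For fixed $\boldsymbol v$, $\mathbf A$, $\boldsymbol x$ and normalized noise, the cost is quadratic in $(\mathsf a,\sigma,\mathsf b)$ with bounded Hessian. At any finite set of parameter values, it is at least $\mathcal E_*-o(1)$ w.h.p. So the cost of an almost minimizing vector has a parameter gradient close to $\nabla\mathcal E_*$. In particular, $|\hat{\boldsymbol x}|^2\to\partial_{\mathsf b}\mathcal E_*$.

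By Proposition 2(iii), the same reasoning applies to the genie-aided output on the ring, because all its blocks have the same law. By (21) and $\mathbf A\boldsymbol x=G(x)$, its gradient is
$$\big(R_0\,\mathsf E[x(x-v)],\ \sigma R_0/r,\ \mathsf Ev^2\big)+o(1).$$
This triple must therefore tend to $\nabla\mathcal E_*$ as
$$(\beta,\kappa,\sigma^2)\to(\infty,0,\lambda_0). \tag{26}$$
By (23), $\mathsf Exv$ then has a limit, which is the same for both signs of $\kappa$.

At $\sigma^2=\lambda_0$, Proposition 2(i), (13) and (22) give, w.h.p.,
$$\mathcal E_*+\kappa\langle\boldsymbol x,\hat{\boldsymbol x}\rangle\ge\mathcal V_*-o(1)\ge\mathcal E_*+\kappa\,\mathsf Exv-C/\beta-o(1).$$
Taking $\kappa=\pm\beta^{-1/2}$ shows that $\langle\boldsymbol x,\hat{\boldsymbol x}\rangle$ converges to that limit. Thus the error of $\hat{\boldsymbol x}$ converges to a constant $e_*$, and $S\to\lambda_0+re_*$ under (26).

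*The law converges.* Let $d(x,v)$ be 1-Lipschitz, and add $\tau d$ to $u$ while keeping the order parameter fixed. At $\tau=0$, the derivative of $\mathcal P$ is $\nu(d)$.

In the cascade representation of $\Phi(0,h)$, the second derivatives in $\tau$ and $h$ are $\beta$ times the mean Gibbs variances of $d$ and $v$. So $0\le\partial_\tau^2\Phi\le\Phi''$ at time zero, first for finitely supported $\zeta$ and then by continuity. On $[0,t_0]$, equation (4) is the heat equation and $\Phi'$ is bounded. Hence $\Phi''(0,h)\le C/\sqrt{t_0}\le C$, by (23). The perturbed functional is thus at least $\mathcal V_*+\tau\nu(d)-C\tau^2$, uniformly in large $\beta$.

Rescale the noise to variance $S-re_*$, so that the level of $\hat{\boldsymbol x}$ tends to $S$. The resulting changes in its cost and in $\mathcal P$ vanish under (26), and $\mathcal V_*\to\mathcal E_*$. Proposition 2(i) now gives, w.h.p.,
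$$\tau\Big(\frac1n\sum_jd(x_j,\hat x_j)-\nu(d)\Big)\ge-C\tau^2-\Delta ,$$
where $\Delta\to0$ under (26). Use both signs of $\tau$, and then let $\tau\to0$. It follows that $\nu(d)$ converges under (26), and that the empirical average converges in probability to the same limit.

All these laws live on one compact set, so they converge in the Wasserstein-1 distance to a common law $\nu_*$. The parameters in the proof of Theorem 1 can be taken arbitrarily far along (26). ∎

## V. Conclusion

For Gaussian matrices with bounded sources and alphabets, threshold saturation requires neither a matched posterior nor replica symmetry. Each part of the RSB decoupled system corresponds to a step of the receiver. The Gaussian term carries all the information about the source, and comes from coupled inference. The interference terms come from a wave that lowers the cost without learning more about the source.

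Several questions remain. The proof gives no rates for $W$, $L$ or the number of iterations in terms of $\varepsilon$. Theorem 2 excludes a null set of parameters that we have not identified, so at a prescribed parameter value only Theorem 1 is guaranteed. Unbounded alphabets and the general orthogonally invariant matrices of [1] are not covered.
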